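# A nonmonotone semismooth inexact Newton method with stacked Jacobians

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bonettini and Tinti proved that their nonmonotone inexact Newton method for a semismooth system $F(x)=0$ converges to a solution if it has a BD-regular accumulation point. They assume a one-sided smoothness condition on the merit function and a boundedness condition on the search directions. We add a correction step, used only when no direction is found or the backtracking fails. It stacks the Newton equations of several generalized Jacobians and solves them in the least squares sense. For the resulting method the boundedness condition is not needed, the smoothness condition can be replaced by nonsingularity of Clarke's generalized Jacobian at the accumulation point, and the convergence is R-linear.

Suppose moreover that all generalized Jacobians of $F$ lie in a convex set of nonsingular matrices on which $\|H'H^{-1}\|\le\omega$. Then, from any starting point, the residual is reduced by a factor $\varepsilon$ after $O(\min\{n,\omega^2\}\,\omega^4\ln^3(2\omega)\ln(1/\varepsilon))$ linear solves, whatever the condition numbers of the Jacobians. We apply this bound to a class of variational inequalities. Examples show that the original algorithm needs both of its conditions.

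**Keywords:** Semismooth Systems, Inexact Newton Methods, Nonmonotone Line Search, Global Complexity, Variational Inequality Problems.

## 1 Introduction

Consider the system of equations

$$F(x)=0, \tag{1}$$

where $F:\mathbb R^n\to\mathbb R^n$ is semismooth. Inexact Newton methods for smooth systems go back to [12] and were globalized in [14]. Nonsmooth versions appear in [19, 15], and the nonmonotone strategy of [16] was brought into this setting in [3].

All norms are Euclidean. We write $f=\|F\|$, $\Psi=f^2/2$, $f_k=f(x_k)$ and, for a fixed integer $N\ge0$,

$$R_k=\max_{0\le i\le\min(N,k)}f_{k-i}.$$

The method of Bonettini and Tinti [4] selects a matrix $H_k$ in the B-subdifferential $\partial_BF(x_k)$, a forcing term $\bar\eta_k\le\eta_{max}<1$ and a direction $\bar s_k$ with

$$\|F(x_k)+H_k\bar s_k\|\le\bar\eta_kR_k. \tag{2}$$

It then reduces the steplength $\alpha_k$ until

$$f(x_k+\alpha_k\bar s_k)\le(1-\alpha_k\beta(1-\bar\eta_k))R_k, \tag{3}$$

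and sets $x_{k+1}=x_k+\alpha_k\bar s_k$. Their main result [4, Theorem 3.2] states that $F(x_*)=0$ and $x_k\to x_*$, provided that $2\beta<1-\eta_{max}$ and the following conditions hold.

- **A1** The point $x_*$ is an accumulation point at which $F$ is semismooth and BD-regular.
- **A2** Condition (2) can be met at every iteration.
- **A3** For all $y_k\to x_*$, $H_k\in\partial_BF(y_k)$, convergent $d_k$ and $t_k\downarrow0$ for which the limit exists,
$$\limsup_k\frac{\Psi(y_k+t_kd_k)-\max_{0\le i\le N}\Psi(y_{k-i})}{t_k}\le\lim_kF(y_k)^TH_kd_k.$$
- **A4** The directions $\bar s_k$ are bounded along every subsequence on which $\alpha_k\to0$.

No rate is given. Condition A3 excludes convex kinks of $\Psi$ at $x_*$, which are typical of equations built from minima or projections. Condition A4 concerns the whole sequence, including iterates far from $x_*$. In section 5 we show that neither condition can be deleted, and that A3 cannot be avoided by changing the steplength rule alone.

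We therefore change the direction, but only when none is found or the steplength falls below a fixed threshold. This is where the implementation in [4] declares a failure. A rejected trial step reveals a Jacobian for which the direction has a large linear residual. We append the Newton equation of that Jacobian to those already collected and solve the stacked system by least squares. Every step still satisfies (2) and (3) with some $\bar\eta_k<1$. For semismooth $F$ we prove the following.

1. The method cannot break down except at a stationary point of $\Psi$, so A2 is not assumed.
2. Under A1, the conclusion of [4] holds without A4 and for every $\beta\in(0,1)$, if either A3 holds or all matrices in Clarke's Jacobian $\partial F(x_*)$ are nonsingular. The rate is R-linear for every $\eta_{max}<1$ (Theorem 3.2).
3. If all Jacobians lie in a convex set of nonsingular matrices with $\|H'H^{-1}\|\le\omega$, the number of linear solves per digit of accuracy is at most of order $\min\{n,\omega^2\}\,\omega^4$, up to logarithms of $\omega$. For a randomized variant, order $\omega^6$ also bounds the expected number of function and Jacobian evaluations (Theorem 3.3).

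The number $\omega$ measures how much the Jacobians differ from one another. It equals $1$ for every nonsingular linear system and, like the constants of the smooth theory in [13], it is unchanged by linear changes of variables.

Earlier globalizations use conditions on the merit function of the same kind as A3 [19, 17], a continuously differentiable merit function [15], a given smoothing of $F$ [9], or a path search on a nonlinear model [25, 5]. Nonmonotone Newton–Krylov variants are studied in [8]. Recent analyses of the max-type rule [24, 18] require vanishing steps, or a decrease condition that implies them, and (3) does not provide this.

The closest complexity results known to us are the dimension-free bounds for Lipschitz minimization in [26, 11]. Applied directly to $f$ in the setting of item 3, they give order $\kappa^4$, where $\kappa=\sup\|H\|\,\sup\|H^{-1}\|$. After preconditioning by one Jacobian they give order $\omega^8$.

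Several of our tools are borrowed. Searching a rejected segment for new derivative information is the null step of bundle methods [20], and sampling the segment at random comes from [26]. Several linearizations are also solved together in the local method of [7]. Lemma 2.3 is a block form of an estimate from online regression [2, 6]. What is new here is the stacked Newton step and the convergence theorems obtained from it.

Section 2 contains the preliminary results. In section 3 we describe the method and prove the convergence theorems. Section 4 treats a Karush–Kuhn–Tucker system, and section 5 contains the examples.

## 2 Semismooth functions and stacked systems

For a locally Lipschitz $F$, the set $\partial_BF(x)$ consists of the limits of Jacobians at points of differentiability tending to $x$. Its convex hull is Clarke's Jacobian $\partial F(x)$ [10]. The map $\partial_BF$ has nonempty values and a closed graph, and it is locally bounded by the Lipschitz constant of $F$. Throughout the paper, $F$ is semismooth at every point in the sense of [23].

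**Definition 2.1** The function $F$ is *BD-regular* at $x$ if every matrix in $\partial_BF(x)$ is nonsingular. The point $x$ is *stationary* if $H^TF(x)=0$ for some $H\in\partial F(x)$, that is, if $0\in\partial\Psi(x)$.

**Proposition 2.1** ([22]) If $F$ is BD-regular at $x_*$, there is a constant $K$ such that $\|H^{-1}\|\le K$ for all $H\in\partial_BF(x)$ and all $x$ near $x_*$.

**Proposition 2.2** ([23]) At every $x$ the function $F$ is directionally differentiable, and

$$\sup_{H\in\partial_BF(y)}\|F(y)-F(x)-H(y-x)\|=o(\|y-x\|)\qquad(y\to x).$$

Near a BD-regular zero $x_*$, these two propositions give

$$\|x-x_*\|\le2Kf(x). \tag{4}$$

The first lemma provides a direction that is good for all nearby Jacobians at once.

**Lemma 2.1** Let $x_*$ be either a nonstationary point or a BD-regular zero. There are $\rho,C>0$ and a bounded neighborhood $U$ of $x_*$ with the following property. For each $x\in U$ with $F(x)\ne0$ there is a vector $v$ such that $\|v\|\le Cf(x)$ and

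$$F(x)^THv\le-\tfrac12f(x)^2\quad\text{whenever } H\in\partial_BF(y),\ \|y-x\|\le\rho f(x). \tag{5}$$

*Proof.* In the first case $f(x_*)>0$, and the compact convex set $\{H^TF(x_*):H\in\partial F(x_*)\}$ does not contain $0$. By separation, some $v$ satisfies $F(x_*)^THv\le-f(x_*)^2$ for all $H\in\partial F(x_*)$. Since $\partial_BF$ is closed and locally bounded, (5) follows when $U$ and $\rho$ are small.

In the second case take $v=x_*-x$, so that $C=2K$ works by (4). Let $\Lambda$ be a Lipschitz constant near $x_*$ and put $\rho=1/(8\Lambda)$. For $y$ and $H$ as in (5),

$$\|F(x)+Hv\|\le\|F(y)-H(y-x_*)\|+2\Lambda\|y-x\|.$$

Since $\|y-x_*\|\le(2K+\rho)f(x)$, the first term is $o(f(x))$ by Proposition 2.2. The second is at most $f(x)/4$. Hence $\|F(x)+Hv\|\le f(x)/2$ for $x$ near $x_*$, which implies (5). $\square$

The next lemma extracts a Jacobian from a rejected step. For fixed $x$ and $d$, put

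$$w(a,b)=F(x)+\frac{F(x+bd)-F(x+ad)}{b-a}.$$

**Lemma 2.2** Let $\beta\in(0,1)$, $\tau\in(0,1]$ and $\eta\in[0,1)$, and suppose that $f(x+\tau d)>(1-\tau\beta(1-\eta))f(x)$.

(a) The following bisection is finite. Start with $[a,b]=[0,\tau]$. Select $H_a\in\partial_BF(x+ad)$ and $H_b\in\partial_BF(x+bd)$, and stop if one of them, say $B$, satisfies

$$\|F(x)+Bd\|>\eta f(x). \tag{6}$$

Otherwise replace $[a,b]$ by a half on which $\|w\|$ is largest, and repeat.

(b) Let $H(\cdot)$ be a Borel selection of $\partial_BF$ and let $\xi$ be uniform on $[0,\tau]$. Then $\mathbb E\|F(x)+H(x+\xi d)d\|^2>\eta^2f(x)^2$.

*Proof.* From $F(x+\tau d)=(1-\tau)F(x)+\tau w(0,\tau)$ we obtain

$$\|w(0,\tau)\|>(1-\beta(1-\eta))f(x)\ge\eta f(x). \tag{7}$$

(a) The vector $w(a,b)$ is the mean of its values on the two halves, so $\|w(a,b)\|$ never decreases. If the bisection is infinite, the intervals shrink to a point $c$. Proposition 2.2 at $x+cd$ gives

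$$w(a,b)=\frac{c-a}{b-a}(F(x)+H_ad)+\frac{b-c}{b-a}(F(x)+H_bd)+o(1).$$

Thus $\limsup\|w(a,b)\|\le\eta f(x)$, contrary to (7).

(b) Put $\phi(\xi)=F(x+\xi d)$ and $h(\xi)=H(x+\xi d)d$. If $\phi$ is differentiable at $c$, Proposition 2.2 shows that $h(\xi)\to\phi'(c)$ as $\xi\to c$, $\xi\ne c$. If $c$ is also a Lebesgue point of $h$, then $h(c)=\phi'(c)$. So $h=\phi'$ almost everywhere, and $F(x)+h(\xi)$ has mean $w(0,\tau)$. Now apply Jensen's inequality and (7). $\square$

Finally we estimate the effect of adding one block to a least squares problem. Let $u$ be a unit vector, and let $A_1,\dots,A_m$ be matrices of equal size with $n$ columns, where $A_1$ is injective. Define

$$Q_t(d)=\sum_{i\le t}\|u+A_id\|^2,\qquad M_t=\sum_{i\le t}A_i^TA_i,$$

$$\sigma_t=\|A_{t+1}M_t^{-1/2}\|^2,\qquad \ell_t=\frac{\sigma_t}{1+\sigma_t}.$$

Let $d_t$ minimize $Q_t$, and put $G_t=t-Q_t(d_t)\in[0,t]$.

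**Lemma 2.3**

(a) For $t<m$ we have $G_{t+1}\le G_t+1-(1-\ell_t)\|u+A_{t+1}d_t\|^2$.

(b) If $\|A_id\|\le\omega\|A_1d\|$ for all $i$ and $d$, then $\sum_{t<m}\ell_t\le n\ln(m\omega^2)$.

(c) If $\|A_id\|\le\omega\|A_hd\|$ for all $i,h$ and $d$, then $\ell_t\le\omega^2/(t+\omega^2)$. The sum of these bounds over $t<m$ is at most $\omega^2\ln m$.

*Proof.* (a) We have $Q_t(d)=Q_t(d_t)+\|M_t^{1/2}(d-d_t)\|^2$ and

$$\|u+A_{t+1}d_t\|\le\|u+A_{t+1}d\|+\sqrt{\sigma_t}\,\|M_t^{1/2}(d-d_t)\|.$$

By the Cauchy–Schwarz inequality,

$$\|u+A_{t+1}d_t\|^2\le(1+\sigma_t)\,(Q_{t+1}(d)-Q_t(d_t)).$$

Take $d=d_{t+1}$.

(b) We have $\ell_t\le\ln(1+\sigma_t)\le\ln(\det M_{t+1}/\det M_t)$. Sum over $t$ and use $M_m\preceq m\omega^2M_1$.

(c) Here $tA_{t+1}^TA_{t+1}\preceq\omega^2M_t$, so $\sigma_t\le\omega^2/t$. The bound on the sum follows from $\omega\ge1$ and $\sum_{t<m}1/(t+1)\le\ln m$. $\square$

## 3 Nonmonotone inexact Newton methods with a correction step

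We begin with a result on general sequences, which plays the role of [4, Theorem 3.1]. Its hypothesis (8) prevents the residual from climbing back after a substantial decrease.

**Theorem 3.1** Let $q\in(0,1)$ and let $\{x_k\}$ satisfy

$$f_{k+1}\le\max\{f_k,\,qR_k\}\quad\text{for all }k. \tag{8}$$

Call the index $k$ *contracting* if $f_{k+1}\le qR_k$.

(a) The sequence $\{R_k\}$ is nonincreasing, and $R_{k+N+1}\le qR_k$ for every contracting $k$.

(b) Let $x_*$ be an accumulation point. Suppose that there are a constant $C$ and a neighborhood $U$ of $x_*$ such that, whenever $x_k\in U$, the index $k$ is contracting and $\|x_{k+1}-x_k\|\le CR_k$. Then $F(x_*)=0$ and $x_k\to x_*$ R-linearly.

*Proof.* (a) Since $f_{k+1}\le R_k$, we have $R_{k+1}\le R_k$. If $k$ is contracting, induction with (8) gives $f_i\le qR_k$ for all $i>k$.

(b) There are infinitely many contracting indices, so $R_k\to0$ and $F(x_*)=0$. Take a ball in $U$ with center $x_*$ and radius $r$, and an index $m$ with

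$$\|x_m-x_*\|+\frac{C(N+1)}{1-q}R_m<r.$$

If $x_m,\dots,x_k$ lie in the ball, then $R_i\le q^{\lfloor(i-m)/(N+1)\rfloor}R_m$ for $m\le i\le k$. Summing the step bounds shows that $x_{k+1}$ lies in the ball too. Hence these geometric bounds hold for all $i\ge m$, and the sequence converges R-linearly. Its limit is $x_*$. $\square$

### 3.1 A line-search algorithm with stacked Jacobians

Fix $\beta\in(0,1)$ and a nonincreasing sequence $\tau_j\in(0,1]$ with $\tau_j\to0$. The correction works at levels $j=1,2,\dots$. Level $j$ uses the steplength $\tau_j$ and at most $2^j$ trials.

**Procedure 3.1** The input is a point $x$ with $F(x)\ne0$ and a matrix $H\in\partial_BF(x)$. Put $\lambda=0$ if $H$ is nonsingular and $\lambda=1$ otherwise. For $j=1,2,\dots$, set $B_1=H$ and perform the following trial for $t=1,\dots,2^j$.

- **(a)** Compute the minimizer $d_t$ of
$$\frac1t\sum_{i=1}^t\|F(x)+B_id\|^2+\lambda\|d\|^2, \tag{9}$$
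and write the minimum as $(1-g_t)f(x)^2$. If $g_t<2^{-j}$, pass to the next level. Otherwise put $\eta=\sqrt{1-g_t/j}$.
- **(b)** If $\|F(x)+Hd_t\|>\eta f(x)$, set $B_{t+1}=H$ and pass to the next trial.
- **(c)** If $f(x+\tau_jd_t)\le(1-\tau_j\beta(1-\eta))f(x)$, return $(d_t,\eta,\tau_j)$.
- **(d)** Otherwise obtain $B_{t+1}$ from the bisection of Lemma 2.2.

**Algorithm 3.1**

- **Step 1** Fix $x_0$, $\eta_{max}\in(0,1)$, $0<\theta_{min}\le\theta_{max}<1$ and $\alpha_{min}\in(0,1]$. Set $k=0$.
- **Step 2** (Search direction) Stop if $F(x_k)=0$. Select $H_k\in\partial_BF(x_k)$, and look for $\bar\eta_k\in[0,\eta_{max}]$ and $\bar s_k$ satisfying (2). If none are found, go to Step 4.
- **Step 3** (Line search) Starting from $\alpha_k=1$, multiply $\alpha_k$ by factors in $[\theta_{min},\theta_{max}]$ until (3) holds or $\alpha_k<\alpha_{min}$. If $\alpha_k\ge\alpha_{min}$, go to Step 5.
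- **Step 4** (Correction) Let $(\bar s_k,\bar\eta_k,\alpha_k)$ be the output of Procedure 3.1 for $x_k$ and $H_k$.
- **Step 5** Put $x_{k+1}=x_k+\alpha_k\bar s_k$, increase $k$ and return to Step 2.

A step accepted in Step 3 satisfies

$$f_{k+1}\le q_0R_k,\qquad q_0=1-\alpha_{min}\beta(1-\eta_{max}). \tag{10}$$

A correction satisfies (2) and (3) even with $f_k$ in place of $R_k$. Since $1-\eta\ge g_t/(2j)$, a correction returned at level $j$ and trial $t$ gives

$$f_{k+1}\le\Big(1-\frac{\beta\tau_jg_t}{2j}\Big)f_k,\qquad g_t\ge2^{-j}. \tag{11}$$

To analyze one level we use Lemma 2.3 with

$$u=\frac1{f(x)}\begin{pmatrix}F(x)\\0\end{pmatrix},\qquad A_i=\frac1{f(x)}\begin{pmatrix}B_i\\ \sqrt\lambda\,I\end{pmatrix}.$$

Then $A_1$ is injective, the two meanings of $d_t$ agree, and $G_t=tg_t$.

**Lemma 3.1** Suppose that during level $j$ every computed $g_t$ is at least $\gamma$, and every sum $\sum_{t<m}\ell_t$ with $m\le2^j$ that arises is at most $S$. If

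$$2^j\gamma>e(1+S), \tag{12}$$

then the procedure returns at this level.

*Proof.* Since $\gamma>2^{-j}$, the level is not abandoned in (a). Suppose that no trial returns. Whether it comes from (b) or from (d), the matrix $B_{t+1}$ satisfies (6) with $d=d_t$. Hence $\|u+A_{t+1}d_t\|^2\ge1-g_t/j$, and Lemma 2.3(a) gives

$$G_{t+1}\le G_t+\frac{g_t}j+\ell_t=\Big(1+\frac1{jt}\Big)G_t+\ell_t. \tag{13}$$

Since $\sum_{t<2^j}1/t\le j$, the product of the factors $1+1/(jt)$ is at most $e$. As $G_1\le1$, we get $G_{2^j}\le e(1+S)$. But $G_{2^j}\ge2^j\gamma$, which contradicts (12). $\square$

**Lemma 3.2** Let $x_*$ and $U$ be as in Lemma 2.1, and let $K>0$. There is an integer $J$ such that Procedure 3.1 returns at a level $j\le J$ whenever $x\in U$, $F(x)\neq0$ and $H^TH+\lambda I\succeq K^{-2}I$.

*Proof.* A direction that reaches (d) satisfies $\|Hd_t\|\le2f(x)$ by (b), and $\lambda\|d_t\|^2\le f(x)^2$ by (a). Thus $\|d_t\|\le3Kf(x)$. At a level with $3K\tau_j\le\rho$, all the $B_i$ are therefore among the matrices in (5).

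These matrices are bounded uniformly for $x\in U$, say $\|B_i\|^2+1\le\Lambda^2$. At $d=cv$ with $c>0$, the function (9) is at most $(1-c+c^2\Lambda^2C^2)f(x)^2$. Minimizing over $c$ gives

$$g_t\ge\gamma:=\frac1{4\Lambda^2C^2}.$$

Moreover $\|A_id\|\le\Lambda K\|A_1d\|$, so Lemma 2.3(b) allows $S=n\ln(2^j\Lambda^2K^2)$. Choose $J$ so large that $3K\tau_J\le\rho$ and (12) holds for $j=J$. $\square$

Taking $x_*=x=x_k$ shows that the correction is finite at every nonstationary iterate, even if $H_k$ is singular. So Algorithm 3.1 either reaches a stationary point, possibly a zero, or generates an infinite sequence.

### 3.2 Convergence analysis

**Theorem 3.2** Let $F$ be semismooth, let $\{x_k\}$ be an infinite sequence generated by Algorithm 3.1, and let $x_*$ be an accumulation point at which $F$ is BD-regular. Then one of the following holds.

**(I)** $F(x_*)=0$, and $\{x_k\}$ converges to $x_*$ R-linearly.

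**(II)** $F(x_*)\ne0$, the point $x_*$ is stationary, and $\Psi'(x_*;-H^{-1}F(x_*))\ge0$ for some $H\in\partial_BF(x_*)$.

In particular, (I) holds if all matrices in $\partial F(x_*)$ are nonsingular, and also if A3 holds.

In case (I), suppose further that Step 2 finds a direction for all large $k$, with forcing terms tending to zero. Then Step 3 eventually accepts $\alpha_k=1$, and the convergence is R-superlinear.

*Proof.* Assume that (II) fails. We claim that there are a neighborhood $U$ of $x_*$ and an integer $J$ such that every correction at an iterate in $U$ returns at a level $j\le J$.

If $x_*$ is a zero or is nonstationary, the claim follows from Proposition 2.1 and Lemma 3.2. In the remaining case $F(x_*)\ne0$, and $f'(x_*;-H^{-1}F(x_*))<0$ for every $H\in\partial_BF(x_*)$. If the claim were false, there would be corrections at iterates $x_{k_i}\to x_*$ whose return levels tend to infinity. We may assume that $H_{k_i}\to H\in\partial_BF(x_*)$. Put $d=-H^{-1}F(x_*)$. Since $\tau_j\to0$, we can fix $j$ with

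$$f(x_*+\tau_jd)<\Big(1-\tau_j\beta\big(1-\sqrt{1-1/j}\big)\Big)f(x_*).$$

For large $i$, the first trial of level $j$ has $d_1=-H_{k_i}^{-1}F(x_{k_i})$ and $g_1=1$, so it reaches (c). These directions tend to $d$, and by continuity the trial is accepted for large $i$. This contradiction proves the claim.

Put $q=\max\{q_0,\,1-\beta\tau_J2^{-J}/(2J)\}$. By (10) and (11), condition (8) holds for all $k$, and every $k$ with $x_k\in U$ is contracting. After shrinking $U$, (2) and Proposition 2.1 give $\|x_{k+1}-x_k\|\le2KR_k$ for $x_k\in U$. Theorem 3.1 now yields (I).

If all matrices in $\partial F(x_*)$ are nonsingular, then $x_*$ can be stationary only if it is a zero, so (II) fails. If A3 holds, apply it to constant sequences. This gives $\Psi'(x_*;-H^{-1}F(x_*))\le-f(x_*)^2$ for all $H\in\partial_BF(x_*)$, and (II) fails again.

For the last assertion, let $\bar s_k$ be the direction of Step 2. By (2), (4) and Proposition 2.2,

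$$\|H_k(x_k+\bar s_k-x_*)\|\le\bar\eta_kR_k+\|F(x_k)-H_k(x_k-x_*)\|=o(R_k).$$

Hence $f(x_k+\bar s_k)=o(R_k)$, and the unit step is eventually accepted. It follows that $R_{k+N+1}=o(R_k)$, and (4) gives $\|x_k-x_*\|^{1/k}\to0$. $\square$

Some hypothesis beyond BD-regularity is needed to exclude (II). Indeed, $F(x)=1+|x|$ is BD-regular everywhere and has bounded level sets, but it has no zero.

We now turn to the global bound. We call the *randomized variant* the algorithm in which (d) sets $B_{t+1}=H(x+\xi d_t)$, as in Lemma 2.2(b), with a fresh $\xi$ uniform on $[0,\tau_j]$. Its other choices are assumed to depend measurably on the past. A *linear solve* is one attempt to satisfy (2) or one minimization of (9).

**Theorem 3.3** Let $F$ be semismooth. Let $\mathcal H$ be a convex set of nonsingular matrices that contains $\partial_BF(x)$ for every $x$, and suppose that

$$\omega=\sup_{H,H'\in\mathcal H}\|H'H^{-1}\|<\infty.$$

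Put $\mu=\min\{n,\omega^2\}$, and let $J$ be the least positive integer with $2^J>e\omega^2(1+\mu\ln(2^J\omega^2))$. The following statements hold for every starting point.

(a) Every correction returns after fewer than $2^{J+1}$ trials. Algorithm 3.1 stops at a zero of $F$ or converges to one, and

$$f_k\le q^{\lfloor k/(N+1)\rfloor}f_0,\qquad q=\max\Big\{q_0,\ 1-\frac{\beta\tau_J}{2J\omega^2}\Big\}.$$

(b) Let $\tau_j=1/j$ and $0<\varepsilon\le1/2$. An iterate with $f_k\le\varepsilon f_0$ is reached within $O(\omega^2\ln^2(2\omega)\ln(1/\varepsilon))$ iterations and

$$O\big(\mu\,\omega^4\ln^3(2\omega)\ln(1/\varepsilon)\big)$$

linear solves.

(c) With the same $\tau_j$ and $\varepsilon$, the randomized variant reaches such an iterate after an expected number $O(\omega^6\ln^3(2\omega)\ln(1/\varepsilon))$ of linear solves, evaluations of $F$ and evaluations of Jacobians.

The implied constants depend only on $N,\beta,\eta_{max},\alpha_{min}$ and $\theta_{max}$.

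*Proof.* (a) Here $\lambda=0$. The mean $\bar B$ of $B_1,\dots,B_t$ belongs to $\mathcal H$. At $d=-\omega^{-2}\bar B^{-1}F(x)$, the function (9) equals

$$f(x)^2+2F(x)^T\bar Bd+\frac1t\sum_{i\le t}\|B_id\|^2\le(1-2\omega^{-2}+\omega^{-2})f(x)^2.$$

Therefore, at every trial of every level,

$$g_t\ge\omega^{-2}. \tag{14}$$

By parts (b) and (c) of Lemma 2.3, we may use $S=\mu\ln(2^j\omega^2)$ in Lemma 3.1. So every correction returns at a level $j\le J$, after at most $2+4+\dots+2^J$ trials.

By (10), (11) and (14), every index is contracting for the stated $q$. Theorem 3.1(a) gives $R_k\le q^{\lfloor k/(N+1)\rfloor}f_0$. Finally,

$$\|H_0(x_{k+1}-x_k)\|\le\omega\|H_k\bar s_k\|\le2\omega R_k.$$

Thus an infinite sequence of iterates converges, and its limit is a zero.

(b) Since $1\le\mu\le\omega^2$, the definition of $J$ gives $2^J=O(\mu\omega^2\ln(2\omega))$ and $J=O(\ln(2\omega))$. Hence $1/(1-q)=O(\omega^2\ln^2(2\omega))$, and both bounds follow from (a).

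(c) Inequality (14) remains valid. Condition on the history before a level $j$ with $2^j\ge\omega^2$. Such a level is not abandoned in (a). Let $E_t$ be the event that its first $t$ trials do not return. This event is determined before $B_{t+1}$ is chosen. On $E_t$, the conditional mean of $\|u+A_{t+1}d_t\|^2$ is at least $1-g_t/j$, by the test in (b) or by Lemma 2.2(b).

Put $\bar\ell_t=\omega^2/(t+\omega^2)$ and $Y_t=\mathbb E[G_t1_{E_{t-1}}]$. Lemma 2.3(a) holds with the deterministic bound $\bar\ell_t$ in place of $\ell_t$. Since $G_t\ge0$ and $E_t\subset E_{t-1}$, we obtain as in (13)

$$Y_{t+1}\le\Big(1+\frac1{jt}\Big)Y_t+\bar\ell_t.$$

Hence $Y_{2^j}\le e(1+\omega^2j)$. By (14), the level fails with conditional probability at most

$$p_j=e\omega^2(1+\omega^2j)2^{-j}.$$

Let $J'$ be the least positive integer such that $p_j\le1/4$ for all $j\ge J'$. Then $\omega^2\le2^{J'}=O(\omega^4\ln(2\omega))$. The conditional expected number of trials in one correction is at most

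$$\sum_{j\le J'}2^j+\sum_{i\ge1}2^{J'+i}4^{-i}\le3\cdot2^{J'}.$$

Each trial uses one linear solve and at most one value of $F$ and one Jacobian. Steps 2 and 3 use a bounded number of these operations.

Define $q'$ like $q$, with $J'$ in place of $J$. Then (8) holds for $q'$, and each index is contracting with conditional probability at least $3/4$. By Theorem 3.1(a), it suffices that $L=\lceil\ln(1/\varepsilon)/(1-q')\rceil$ of the indices $0,N+1,2(N+1),\dots$ be contracting. The expected number of iterations is therefore at most $\frac43(N+1)L$. Multiplying by the bound on the conditional expected cost of an iteration proves (c). $\square$

The proof uses Jacobians only at points $x_k+d$ with $\|H_kd\|\le2f_k$. So if $\partial F(x_*)$ consists of nonsingular matrices in Theorem 3.2, parts (a) and (b) apply to a tail of the sequence, with $\mathcal H$ a small convex neighborhood of $\partial F(x_*)$.

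To compare with [26, 11], let $\Lambda$ and $K$ bound $\|H\|$ and $\|H^{-1}\|$ on $\mathcal H$, and put $\kappa=\Lambda K$. Up to logarithms, those methods need order $f_0\Lambda^2\delta^{-1}\epsilon^{-3}$ evaluations to find a point where some convex combination of gradients within distance $\delta$ has norm at most $\epsilon$. To guarantee a halving of $f$ in this way, one takes $\epsilon$ of order $1/K$ and $\delta$ of order $f_0/(\Lambda\kappa)$. This gives $\kappa^4$. The substitution $x=H_0^{-1}z$ ensures $\kappa\le\omega^2$ and so gives $\omega^8$, against $\omega^6$ in Theorem 3.3.

When $\kappa^4$ is the smaller bound and $\Lambda$ is known, Procedure 3.1 can be run with $\lambda=\Lambda^2$. Lemma 2.3(c) then applies with the constant $\sqrt2$, and $d=-\bar B^{-1}F(x)/(2\kappa^2)$ shows that $g_t\ge1/(2\kappa^2)$. The same proof recovers $\kappa^4$, up to logarithms.

Two limitations should be noted. The problems (9) are solved exactly. Also, the bisections of the deterministic algorithm are finite, but we have no uniform bound on their length, so part (b) does not count their evaluations.

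## 4 An application to a Karush–Kuhn–Tucker system

We consider variational inequalities with the structure of a discretized control problem. Let $A$ be a nonsingular $m\times m$ matrix, $Z\subset\mathbb R^m$ a nonempty closed box, $b\in\mathbb R^m$ and $\nu>0$. Let $V:\mathbb R^m\to\mathbb R^m$ be monotone, semismooth and Lipschitz with constant $c$. We seek $(y,u)$ in

$$\mathcal C=\{(y,u):Ay=u+b,\ u\in Z\}$$

such that

$$V(y)^T(y'-y)+\nu u^T(u'-u)\ge0\quad\text{for all }(y',u')\in\mathcal C.$$

Let $p$ be the multiplier of the equality constraint and $\Pi$ the projection onto $Z$. The Karush–Kuhn–Tucker conditions reduce to $u=\Pi(p/\nu)$ and

$$F(y,p)=\begin{pmatrix}V(y)+A^Tp\\ Ay-\Pi(p/\nu)-b\end{pmatrix}=0. \tag{15}$$

This system is semismooth, and its merit function is in general not differentiable.

**Corollary 4.1** Let $\|A^{-1}\|\le a$ and $\sigma=a+a^2c$. Then Theorem 3.3 applies to (15), with

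$$\omega\le1+\max\{2c,1/\nu\}\,(a+\sigma+\sigma^2/\nu).$$

*Proof.* Every element of $\partial_BF$ lies in the closed convex set $\mathcal H$ of matrices

$$H=\begin{pmatrix}Q&A^T\\A&-D/\nu\end{pmatrix},$$

where $Q+Q^T\succeq0$, $\|Q\|\le c$, and $D$ is diagonal with entries in $[0,1]$. Suppose that $H(v,w)=r=(r_1,r_2)$, and put $P=A^{-T}QA^{-1}$. Then

$$v=A^{-1}(r_2+Dw/\nu),\qquad w+PDw/\nu=z:=A^{-T}r_1-Pr_2,$$

and $\|z\|\le\sigma\|r\|$. Multiply the second equation by $(Dw)^T$. Since $P+P^T\succeq0$, we get

$$\|Dw\|^2\le w^TDw\le\|Dw\|\,\|z\|.$$

Thus $\|Dw\|\le\|z\|$, which gives $\|w\|\le(1+a^2c/\nu)\|z\|$ and $\|v\|\le a\|r\|+a\|z\|/\nu$. Hence $H$ is nonsingular and $\|H^{-1}\|\le a+\sigma+\sigma^2/\nu$. Finally, $H'H^{-1}=I+(H'-H)H^{-1}$ and $\|H'-H\|\le\max\{2c,1/\nu\}$. $\square$

For the five-point Dirichlet Laplacian on the unit square with mesh size $h$, one may take $a=1/8$. For fixed $c$ and $\nu$, the bounds of Theorem 3.3 are then independent of the mesh, although the condition numbers of the Jacobians grow like $h^{-2}$.

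## 5 Examples

We report no numerical experiments. The first two examples concern the original algorithm of [4], with initial steplength $1$, reduction factor $1/2$, any $\eta_{max}\in(0,1)$ and $2\beta<1-\eta_{max}$. The third concerns the dependence on $\omega$.

**Example 5.1** (A4 cannot be deleted when $N\ge1$.) Let $F(x)=1+x^2$. Choose a power $t_0$ of $1/2$ with $t_0\le\min\{1/8,\eta_{max}/6\}$, and put $t_i=2^{-i}t_0$. Define

$$x_{2i}=1+4t_i,\qquad x_{2i+1}=-t_i/2,$$

$$\bar s_{2i}=x_{2i+1}-x_{2i},\qquad \bar s_{2i+1}=(x_{2i+2}-x_{2i+1})/t_i.$$

Let $k\in\{2i,2i+1\}$ and $t=t_i$. Then $2+8t\le R_k\le13/4$. The two linear residuals are $-9t-20t^2$ and $t^2/4-5t/2$, so (2) holds with $\bar\eta_k=6t$.

For $k=2i$ the unit step is accepted, because $1+t^2/4\le R_k/2$. For $k=2i+1$, each trial steplength $\alpha\ge2t$ gives a residual above $5$ and is rejected. The steplength $\alpha=t$ is accepted, because

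$$2+4t+4t^2\le(1-t/2)(2+8t).$$

So $\{x_k\}$ is a run of the algorithm, with forcing terms tending to zero. Conditions A1–A3 hold at $x_*=1$. Nevertheless $F(x_*)=2$, and the sequence does not converge.

**Example 5.2** (A3 cannot be deleted, whatever the steplengths.) Put $M=1/\eta_{max}$ and

$$F(\xi,\zeta)=(\xi,\ 1+\zeta+M|\xi|).$$

All generalized Jacobians are unit lower triangular, and Theorem 3.3 applies with $\omega\le1+2M$. So Algorithm 3.1 reaches or converges to the zero $(0,-1)$ from every starting point.

At a point $(\xi,0)$, let $sM$ be the lower left entry of $H\in\partial_BF$, so that $s=\pm1$ and $s\xi=|\xi|$. The direction $\bar s=(-\xi-s/M,\,0)$ has linear residual $(-s/M,0)$. Since $f\ge1$ on the line $\zeta=0$, this direction satisfies (2) with $\bar\eta_k=\eta_{max}$. With these directions, no choice of steplengths leaves that line.

For the algorithm of [4], start with $M\xi_0\in(0,1)$ irrational. The unit step is always rejected, since it gives a residual above $f_0$. Therefore

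$$M\xi_{k+1}=(1-\alpha_k)M\xi_k-\alpha_ks$$

stays irrational. So $F$ is differentiable at every iterate, and every backtracking loop is finite. The iterates and directions are bounded. Thus A1, A2 and A4 hold, but no accumulation point is a zero.

**Example 5.3** (Polynomial dependence on $\omega$.) We adapt the chain constructions of [21, 1]. Given $\omega>1$ and $\varepsilon>0$, put $c=(\omega-1)/(\omega+1)$ and $\delta=(1-c)\varepsilon$. For $z\in\mathbb R^n$ define

$$F_1(z)=z_1-1,\qquad F_i(z)=z_i-c\max\{z_{i-1}-\delta,0\}\quad(2\le i\le n).$$

Theorem 3.3 applies with $\mathcal H=\{I-cT:\|T\|\le1\}$ and this $\omega$, and $f(0)=1$.

Consider a method that starts at $0$. Suppose that it forms new points as linear combinations of earlier points and residuals, multiplied by sums, products, transposes and inverses of the Jacobians it has seen. If $z$ is supported in the first $k$ coordinates, then $F(z)$ is supported in the first $k+1$, and the Jacobians at $z$ differ from $I$ only in the leading block of order $k+1$. So after evaluations at $k<n$ points, the next point has $z_{k+1}=0$.

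For such a point, $F_i(z)\le z_i-cz_{i-1}+c\delta$ for $i\ge2$ gives

$$\sum_{i=1}^{k+1}c^{k+1-i}F_i(z)\le-c^k+\varepsilon.$$

By the Cauchy–Schwarz inequality, $c^k-\varepsilon\le f(z)/\sqrt{1-c^2}\le\sqrt\omega\,f(z)$. Since $\ln(1/c)\le2/(\omega-1)$, reaching $f(z)\le\varepsilon$ in large dimension requires

$$k\ge\frac{\omega-1}2\,\ln\frac1{2\varepsilon\sqrt\omega}.$$

For this class of methods, a dimension-free evaluation bound must therefore grow at least like $\omega\ln(1/\varepsilon)$ as $\varepsilon\to0$. We do not know the optimal exponent of $\omega$ between $1$ and $6$.
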